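\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\alg}[1]{{\small\textsf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Exp}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Prob}{\mathrm{Prob}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\KL}{KL}

\title{Synchronized Trajectories for Smoothness-Free Communication\\ in Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
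\maketitle

\begin{abstract}
We study the uplink communication that $n$ parallel workers need in order to find a point of $\R^d$ at which the squared gradient norm of their average loss is at most $\varepsilon$. For $d\ge n$, \citet{PermK} showed that \alg{MARINA} with permutation compressors has communication complexity $\cO\big(d+\frac{\Delta^0}{\varepsilon}(\frac dn L_-+\frac d{\sqrt n}L_\pm)\big)$, where $\Delta^0$ is the initial gap, $L_-$ is the smoothness constant and $L_\pm^2$ is the Hessian variance. Under the same assumptions, we i) remove the smoothness constant from this bound, obtaining $\cO\big(d+\frac{\Delta^0}{\varepsilon}\frac d{\sqrt n}L_\pm\big)$, ii) obtain the smoothness-free bound $\cO\big(d+\frac{\Delta^0}{\varepsilon}\sqrt d L_\pm\big)$ for $d\le n$, and iii) give a polynomial-time variant that replaces $\frac dnL_-$ by $L_-$, up to logarithmic factors. The first two results allow unrestricted local computation. The idea is that the server does not need to learn the iterates. Each worker predicts a long stretch of the trajectory from its own function, and a short vote makes all workers adopt exactly the same prediction.
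\end{abstract}

\section{Introduction}

Workers that train a model on similar data have loss functions with similar curvature. Communication should then be needed mainly to resolve the differences between these functions. Yet the best guarantees for compressed nonconvex methods also charge for the curvature that the workers have in common, and this charge dominates when the data are very similar. In this paper we show that it can be avoided.

\subsection{The problem and assumptions}\label{sec:problem}

Worker $i\in[n]:=\{1,\dots,n\}$ has access to a possibly nonconvex function $f_i:\R^d\to\R$, and the objective is
\[ f(x):=\frac1n\sum_{i=1}^nf_i(x). \]
Given a starting point $x^0$, the task is to find $\hat x$ with $\mathrm{E}\norm{\nabla f(\hat x)}^2\le\varepsilon$. We use the two assumptions of \citet{PermK}.

\begin{assumption}\label{as:1}
Every $f_i$ is differentiable, and $f^{\inf}:=\inf f>-\infty$.
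\end{assumption}

\begin{assumption}\label{as:2}
For some finite $L_+$ and all $x,y$, we have $\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}^2\le L_+^2\norm{x-y}^2$.
\end{assumption}

Let $L_-\le L_+$ be the Lipschitz constant of $\nabla f$, and let $\Delta^0>0$ be an upper bound on $f(x^0)-f^{\inf}$. For vectors $a_1,\dots,a_n$ with mean $\bar a$, put $\Var(a_1,\dots,a_n):=\frac1n\sum_i\norm{a_i-\bar a}^2$. The \emph{Hessian variance} $L_\pm^2\le L_+^2$ is the least constant such that the differences $a_i=\nabla f_i(x)-\nabla f_i(y)$ always satisfy $\Var(a_1,\dots,a_n)\le L_\pm^2\norm{x-y}^2$. These constants are used to tune the methods. To cover the case $L_\pm=0$, we set
\[ \delta:=\max\Big\{L_\pm,\ \frac{\varepsilon}{\sqrt n\,\Delta^0}\Big\}. \]
The differences $a_i=\nabla f_i(x)-\nabla f_i(y)$ then obey
\begin{equation}\label{eq:hv}
\Var(a_1,\dots,a_n)\le\delta^2\norm{x-y}^2,\qquad \max_{i,j}\norm{a_i-a_j}^2\le2n\delta^2\norm{x-y}^2.
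\end{equation}
The second bound follows from the first, since $\norm{a_i-a_j}^2\le2\norm{a_i-\bar a}^2+2\norm{a_j-\bar a}^2$.

We also keep the communication model of \citet{PermK}. The server holds no data, its broadcasts are free, and the workers share randomness. The workers transmit in parallel, so a round costs the length of its \emph{longest} uplink message. The \emph{communication complexity} is the expected total cost of all rounds.

We measure length in \emph{words}. A word is one float or $\cO(\log N)$ bits, where $N:=2+d+n+L_\pm\Delta^0/\varepsilon$. The only floats we send are coordinates of gradients, of gradient differences and of candidate outputs. All other messages are bit strings, and we count their bits explicitly.

\subsection{A brief overview of the state of the art}\label{sec:sota}

\textbf{Compression.} \citet{PermK} analyzed \alg{MARINA} \citep{MARINA} with correlated compressors. For their Perm$K$ compressors, their main theorem gives the communication complexity
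\begin{equation}\label{eq:permk}
\cO\left(d+\frac{\Delta^0}{\varepsilon}\min\left\{dL_-,\ \Big\lceil\frac dn\Big\rceil L_-+\frac d{\sqrt n}L_\pm\right\}\right).
\end{equation}
Later work removed the uncompressed rounds \citep{DASHA}, added correlated quantization and importance sampling \citep{Panferov}, and compressed the downlink \citep{M3}. We know of no result that improves the term $\lceil d/n\rceil L_-$ in \eqref{eq:permk} while keeping the term $dL_\pm/\sqrt n$.

\textbf{Local solvers.} Dependence on $L_-$ can be avoided by letting one worker minimize a corrected copy of its own function \citep{SABER,FedRed}. The strongest result of this kind that we know is due to \citet{ICGM}. With full participation their method needs $\cO(1+\delta_1\Delta^0/\varepsilon)$ rounds, where $\delta_i\le\sqrt nL_\pm$ is the Lipschitz constant of $\nabla f_i-\nabla f$. With one worker per round it needs $\cO(n+\sqrt nL_\pm\Delta^0/\varepsilon)$ rounds. In both cases a round costs order $d$, since some worker uploads a dense vector. \citet{Bylinkin} combine compression with similarity, but for strongly convex objectives and a server that holds data.

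\textbf{Side information.} A vector is cheaper to transmit if the receiver already has an approximation to it. This principle has been applied to gradient exchange and mean estimation by \citet{Abdi}, \citet{Davies} and \citet{Mayekar}. We apply it to whole trajectories, with the other workers as the receivers.

\subsection{Summary of contributions}

\textbf{(a) Agreement on trajectories.} We give a one-round protocol in which all workers agree on an arbitrarily large number of steps of a noisy gradient method (Lemma~\ref{lem:vote}). Its accuracy depends on the total length of these steps, but not on their number.

\textbf{(b) Communication complexity free of $L_-$.} We prove the bound
\[ \cO\left(d+\frac{\Delta^0}{\varepsilon}\cdot\frac{dL_\pm}{\sqrt{\min\{n,d\}}}\right) \]
in Theorem~\ref{thm:main}. Neither $L_-$ nor $L_+$ appears in it, even inside a logarithm. For $d\ge n$, the $\varepsilon$-dependent term of the Perm$K$ bound improves by the factor $1+L_-/(\sqrt nL_\pm)$, which is unbounded. Appendix~\ref{app:pl} gives the corresponding result under the Polyak-\L ojasiewicz condition.

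\textbf{(c) A polynomial-time variant.} For $d\ge n$ we obtain $\widetilde\cO\big(d+\frac{\Delta^0}{\varepsilon}(L_-+\frac d{\sqrt n}L_\pm)\big)$ in polynomial time (Theorem~\ref{thm:poly}). The numbers of rounds and of gradient evaluations are of the same order as for \alg{MARINA} with Perm$K$.

\section{Beyond Uploading the Iterates: The Power of Agreement}

\alg{MARINA} takes about $L_-\Delta^0/\varepsilon$ steps or more, and in each of them the server assembles a vector with $d$ coordinates. This is the source of the term $dL_-/n$. When $L_\pm\ll L_-$, every worker could have predicted that vector quite accurately. However, the workers cannot simply follow their own predictions: on a nonconvex function, a small discrepancy may grow by a constant factor at every step. We therefore make them agree \emph{exactly}.

\subsection{Noisy paths}

Let $\dir(w):=w/\norm w$, and let $\dir(0)$ be a fixed unit vector. Suppose that all workers know a point $x_0$ and a gradient estimate $w_0$. Fix a step length $s>0$ and an integer $k\ge1$, and put $\ell:=ks$. A \emph{path} is a sequence $\omega=(w_1,\dots,w_k)\in\Omega:=(\R^d)^k$. It determines the points
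\[ x_t:=x_{t-1}-s\dir(w_{t-1}),\qquad t=1,\dots,k. \]
Write $f_0:=f$. For $i\in\{0,1,\dots,n\}$, let $p_i$ be the density of the random path generated by
\begin{equation}\label{eq:path}
w_t=w_{t-1}+\nabla f_i(x_t)-\nabla f_i(x_{t-1})+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2I),\quad\sigma^2:=64k\delta^2s^2.
\end{equation}
This is a noisy form of the recursive estimator of \citet{SARAH}, with the normalized steps of \citet{SPIDER}. All the densities are positive. Worker $i$ can evaluate $p_i$, while $p_0$ is used only in the analysis.

\subsection{Why the number of steps does not matter}

\begin{lemma}\label{lem:div}
For all $x_0,w_0,k$ and $s$,
\[ \frac1n\sum_{i=1}^n\KL(p_0\,\|\,p_i)\le\frac1{128},\qquad\text{and}\qquad\int_\Omega\frac{p_i^2}{p_j}\le e^{n/32}\quad\text{for all }i,j\in[n]. \]
\end{lemma}

The noise accumulated along a path has variance $k\sigma^2=64\delta^2\ell^2$ per coordinate. So if we fix the length $\ell$ and cut it into more and more steps, neither the noise nor the bounds of Lemma~\ref{lem:div} change. The constant $L_-$ only dictates how short the steps must be, which is why it will drop out of the communication cost. For this it is important that the noise enters the \emph{increments of the gradient estimate}, where the workers differ by only about $\delta s$.

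\subsection{\alg{Vote}: agreeing on a path in one round}

To turn close distributions into equal samples, we use correlated sampling \citep{KT} in its Poisson form \citep{LiElGamal,AngelSpinka}. \citet{Bun} use correlated sampling in a similar way to make stable algorithms replicable. Identifying a sample within a list of candidates by hashing is an idea of \citet{BR}.

Two difficulties are particular to our setting. First, no worker knows $p_0$. Second, Hessian variance is an average, so an atypical worker may need order $n$ hash bits to identify the common path. We handle both by letting every worker contribute a few bits of the hash.

\begin{definition}[\alg{Vote}]\label{def:vote}
Fix $\alpha\in(0,1)$, and put $S:=2n^2e^{n/32}/\alpha$ and $b:=16+\lceil\frac8n\log_2\frac1\alpha\rceil$. The shared randomness is a Poisson process on $\Omega\times(0,\infty)$ with Lebesgue intensity. Each of its points carries $n$ independent uniform labels from $\{0,1\}^b$. The \emph{$i$-score} of a point $(\omega,\beta)$ is $\beta/p_i(\omega)$. Almost surely distinct points have distinct paths, so we identify a point with its path.
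\begin{enumerate}
\item Worker $i$ \emph{proposes} the point $\omega_i$ of least $i$-score, and sends the $i$-th label of $\omega_i$. The server broadcasts the $n$ messages.
\item A point \emph{passes} if, for at least $3n/4$ indices $i$, its $i$-th label equals the message of worker $i$.
\item Worker $j$ forms the list $\mathcal L_j$ of points with $j$-score at most $S$. If exactly one of them passes, the worker returns it. Otherwise it returns $\perp$.
\end{enumerate}
If some passing point is proposed by more than $n/2$ workers, we call it the \emph{outcome} $\omega^\star$. If there is no such point, $\omega^\star:=\perp$.
\end{definition}

The error that a path adds to the gradient estimate during its first $t$ steps is
\[ \eta_t(\omega):=w_t-w_0-\nabla f(x_t)+\nabla f(x_0). \]
We also set $\eta_t(\perp):=0$.

\begin{lemma}\label{lem:vote}
In \alg{Vote}, each worker sends $b$ bits, and
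\begin{enumerate}
\item[(i)] $\Prob(\omega^\star\ne\perp)\ge1/2$;
\item[(ii)] with probability at least $1-\alpha$, every worker returns $\omega^\star$;
\item[(iii)] $\Exp{\inp u{\eta_t(\omega^\star)}^2}\le(17\delta\ell)^2$ for every unit vector $u$ and every $0\le t\le k$.
\end{enumerate}
\end{lemma}

\subsection{\alg{Syndrome}: agreeing on a vector in polynomial time}

\alg{Vote} requires an exponentially large search. Our second tool handles only one step at a time, but is efficient. As in Perm$K$, each coordinate is decided by one worker. That worker sends only enough information for the others to repair their own guesses, using syndrome coding \citep{DISCUS}. We write $[a]_l$ for the $l$-th coordinate of $a$.

\begin{definition}[\alg{Syndrome}]\label{def:syn}
Worker $i$ holds $a_i\in\R^d$, and a bound $D\ge\max_{i,j}\norm{a_i-a_j}$ is known. Fix a grid width $h>0$ and $\alpha\in(0,1)$. Let $m$ be the least prime greater than $\max\{d,2D/h+2\}$, and let
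\[ \tau:=\left\lceil\frac{2\sqrt d\,D}{nh}+\ln\frac{n^2}\alpha\right\rceil. \]
For each $l\in[d]$, the shared randomness provides an owner $o_l\in[n]$ and a shift $u_l\in[0,1)$, all uniform and independent. Worker $i$ computes $y_{i,l}:=\lfloor[a_i]_l/h+u_l\rfloor$ for all $l$, and sends
\[ \sum_{l:\,o_l=i}y_{i,l}\,l^{e}\bmod m,\qquad e=0,\dots,2\tau-1. \]
The server broadcasts the messages. The \emph{outcome} is the vector $Q$ with $[Q]_l:=h\,y_{o_l,l}$.
\end{definition}

\begin{lemma}\label{lem:syn}
We have $\Exp Q=\bar a$ and $\mathrm{E}\norm{Q-\bar a}^2\le\Var(a_1,\dots,a_n)+dh^2/4$. There is a decoder, running in time polynomial in $d,n,\tau$ and $\log m$, with which all workers recover $Q$ with probability at least $1-\alpha$.
\end{lemma}

\section{The \alg{LOCKSTEP} Method}

Algorithm~\ref{alg:main} keeps the outer structure of \alg{MARINA} with a block permutation compressor, but replaces each gradient step by an \emph{epoch}. An epoch transforms a state $(x,w)$ and consists of $K$ \emph{slots}. An \emph{idle} slot changes nothing. An \emph{active} slot replaces $x$ by $x-s\dir(w)$ and then updates $w$. Throughout, we put
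\[ J:=\lceil d/n\rceil,\qquad P:=\lceil d/J\rceil\le n, \]
and fix a partition of $[d]$ into blocks $B_1,\dots,B_n$ of size at most $J$. Some blocks may be empty.

\begin{algorithm}[ht]
\caption{\alg{LOCKSTEP}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, step length $s$, number of epochs $R$, an epoch routine with $K$ slots
\REPEAT
\STATE $z^0=x^0$
\FOR{$r=0,\dots,R-1$}
\IF{$P$ divides $r$}
\STATE Worker $i$ sends $\nabla f_i(z^r)$, and the server broadcasts the average $g^r$
\ELSE
\STATE Draw a shared uniform permutation $\pi$ of $[n]$
\STATE Worker $i$ sends the coordinates of $\nabla f_i(z^r)-\nabla f_i(z^{r-1})$ that lie in $B_{\pi_i}$
\STATE The server assembles them into $c^r\in\R^d$ and broadcasts $g^r=g^{r-1}+c^r$
\ENDIF
\STATE Run one epoch from $(x,w)=(z^r,g^r)$, and let $z^{r+1}$ be the final value of $x$
\ENDFOR
\STATE Worker 1 picks one of the $RK$ slots uniformly, and sends the value $\hat x$ of $x$ at its start
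\STATE The server broadcasts $\hat x$, and worker $i$ sends $\nabla f_i(\hat x)$
\UNTIL{$\norm{\nabla f(\hat x)}^2\le\varepsilon$}
\STATE \textbf{Output:} $\hat x$
\end{algorithmic}
\end{algorithm}

\subsection{Two epoch routines}

Every call to \alg{Vote} or \alg{Syndrome} uses fresh randomness.

\begin{definition}[Voting epoch]
Let $K=Jk$. Call \alg{Vote} $J$ times, each time from the current state. If a call returns a path, its $k$ slots are active, and the state moves along the path to $(x_k,w_k)$. If it returns $\perp$, its $k$ slots are idle.
\end{definition}

\begin{definition}[Dyadic epoch]
Let $K=2^q$ with $q\ge1$, and let $(x_0,w_0)=(z^r,g^r)$. All slots are active, so $x_t=x_{t-1}-s\dir(w_{t-1})$ for $t=1,\dots,K$. For $1\le t<K$, let $\nu(t)$ be the largest power of two dividing $t$, and put $t':=t-\nu(t)$. Set $w_t=w_{t'}+Q_t$, where $Q_t$ is obtained from \alg{Syndrome} with
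\[ a_i=\nabla f_i(x_t)-\nabla f_i(x_{t'}),\qquad D=\sqrt{2n}\,\delta s\,\nu(t). \]
This choice of $D$ is valid by \eqref{eq:hv}. The value $w_K$ is not needed.
\end{definition}

The dyadic pattern is borrowed from private counting \citep{Dwork}, and \citet{Asi} used such a tree for variance reduction. Here it ensures that each estimate contains at most $q$ rounding errors, while most differences span few steps and are therefore cheap to repair.

\subsection{A descent lemma}

We call one pass through the repeat loop a \emph{run}. Each worker keeps its own copy of the state, and a decoding error can make these copies differ. This does not affect the cost of a run, since all message lengths are fixed in advance. Nor can it cause a wrong output, since the final test is exact.

For the analysis, we define the \emph{reference run}. It uses the same randomness, but every call to \alg{Vote} or \alg{Syndrome} hands its outcome to all workers. The actual run coincides with the reference run unless a decoding error occurs. The \emph{drift} of a slot in epoch $r$ that starts from the state $(x,w)$ is
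\[ \rho:=w-g^r-\nabla f(x)+\nabla f(z^r). \]

\begin{lemma}\label{lem:descent}
Suppose that each slot of the reference run is active with probability at least $1/2$ and satisfies $\Exp{\mathbf 1_{\rm active}\norm\rho}\le\sqrt\varepsilon/32$. Suppose also that
\begin{equation}\label{eq:cond}
\sqrt{P-1}\,\delta Ks\le\frac{\sqrt\varepsilon}{32},\qquad L_-s\le\frac{\sqrt\varepsilon}8,\qquad RKs\ge\frac{16\Delta^0}{\sqrt\varepsilon}.
\end{equation}
Then the reference run passes the final test with probability at least $1/4$. Moreover, the rounds of a run that lie outside the epochs cost at most $3d+2RJ$ floats in total.
\end{lemma}

\section{Improved Communication Complexity}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. Run \alg{LOCKSTEP} with voting epochs and
\[ \ell=\frac{\sqrt\varepsilon}{1100\,\delta\sqrt{Jd}},\quad k=\max\left\{1,\left\lceil\frac{8L_-\ell}{\sqrt\varepsilon}\right\rceil\right\},\quad s=\frac\ell k,\quad R=\left\lceil\frac{16\Delta^0}{J\ell\sqrt\varepsilon}\right\rceil,\quad\alpha=\frac1{8RJ}. \]
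Then the method stops after at most $8$ runs in expectation, and its output satisfies $\norm{\nabla f(\hat x)}^2\le\varepsilon$. Its communication complexity is $\cO(C)$ words, where
\[ C:=d+\frac{\Delta^0}{\varepsilon}\cdot\frac{dL_\pm}{\sqrt{\min\{n,d\}}}. \]
More precisely, a run costs $\cO(C)$ floats and $\cO\big(C(1+\frac{\log C}n)\big)$ further bits.
\end{theorem}

In particular, when $n\ge\log C$ the bound $\cO(C)$ holds even if every single bit is charged as a float. In the next result, $\widetilde\cO$ hides factors polylogarithmic in $d$, $n$ and $L_+\Delta^0/\varepsilon$.

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let $d\ge n$. Put $\lambda:=\sqrt\varepsilon/(64\sqrt n\,\delta)$, and let $q\ge1$ be the least integer with $K=2^q\ge8L_-\lambda/\sqrt\varepsilon$. Run \alg{LOCKSTEP} with dyadic epochs and
\[ s=\frac\lambda K,\qquad h=\frac{\sqrt\varepsilon}{32\sqrt{dq}},\qquad R=\left\lceil\frac{16\Delta^0}{\lambda\sqrt\varepsilon}\right\rceil,\qquad\alpha=\frac1{8RK}. \]
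Then the output satisfies $\norm{\nabla f(\hat x)}^2\le\varepsilon$, and the communication complexity is
\[ \widetilde\cO\left(d+\frac{\Delta^0}\varepsilon\Big(L_-+\frac d{\sqrt n}L_\pm\Big)\right). \]
The expected numbers of rounds and of gradient evaluations per worker are $\cO\big(1+\frac{\Delta^0}\varepsilon(L_-+\sqrt nL_\pm)\big)$. All other work in a round takes $\widetilde\cO(\mathrm{poly}(d))$ arithmetic operations.
\end{theorem}

\begin{table}[t]
\centering
\caption{Communication complexity, shown as the coefficient of $\Delta^0/\varepsilon$. Constant factors and the additive term $d$ are omitted. Gradient descent always achieves $dL_-$.}\label{tab:main}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Method & $d\ge n$ & $d\le n$\\ \hline\hline
\alg{MARINA}, Rand$K$ \citep{MARINA} & $\frac d{\sqrt n}L_+$ & $L_-+\frac d{\sqrt n}L_+$\\ \hline
\alg{MARINA}, Perm$K$ \citep{PermK} & $\frac dnL_-+\frac d{\sqrt n}L_\pm$ & $L_-+\frac d{\sqrt n}L_\pm$\\ \hline
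Local solver \citep{ICGM} & $d\delta_1$ & $d\delta_1$\\ \hline\hline
Theorem~\ref{thm:poly} (up to logarithms) & $L_-+\frac d{\sqrt n}L_\pm$ & --\\ \hline
Theorem~\ref{thm:main} & $\frac d{\sqrt n}L_\pm$ & $\sqrt d\,L_\pm$\\ \hline
\end{tabular}
\end{table}

\subsection{Improvements in the low-Hessian-variance regime}

Table~\ref{tab:main} collects the bounds. The local solver bound involves the extra parameter $\delta_1$, and it is the best of them if worker 1 is exceptionally close to the average. In the comparison below we take all the $\delta_i$ to be equal. Then $\delta_1\ge L_\pm$, because $L_\pm^2\le\frac1n\sum_i\delta_i^2$.

\textbf{Big model case ($d\ge n$).} Theorem~\ref{thm:main} is never worse than the earlier entries of the table. It improves on Perm$K$ by the factor $1+L_-/(\sqrt nL_\pm)$, and on the local solver by at least $\sqrt n$. Once $L_-\ge nL_\pm$, it improves on the \emph{better} of the two by at least $\sqrt n$. Theorem~\ref{thm:poly} has the same complexity up to logarithms whenever $L_-\le dL_\pm/\sqrt n$.

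Summed over all workers, Theorem~\ref{thm:main} uses $\cO(nd+\sqrt n\,dL_\pm\Delta^0/\varepsilon)$ words. This equals the total volume of the method of \citet{ICGM} with one worker per round. Our method therefore spreads that volume over the $n$ links with only a constant loss.

\textbf{Big data case ($d\le n$).} Running the better of \alg{MARINA} and \alg{LOCKSTEP} gives
\[ \cO\left(d+\frac{\Delta^0}\varepsilon\Big(\min\{L_-,\sqrt dL_\pm\}+\frac d{\sqrt n}L_\pm\Big)\right). \]
This improves on \eqref{eq:permk} when $L_-\gg\sqrt dL_\pm$. Once $L_-\ge dL_\pm$, it improves on all earlier entries of the table by a factor of order at least $\sqrt d$.

\subsection{Limitations}

Theorem~\ref{thm:main} is a statement about communication only: its local computation is finite but exponential (Appendix~\ref{app:impl}). Like the analyses we compare with, ours assumes exact gradients and exact real arithmetic. We prove no lower bound, we have not optimized the constants, and we report no experiments.

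\appendix
\part*{Appendix}

\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:div}}

The points $x_{t-1}$ and $x_t$ are determined by $w_0,\dots,w_{t-1}$, through a map that does not depend on $i$. Put $a_{i,t}:=\nabla f_i(x_t)-\nabla f_i(x_{t-1})$. Under $p_i$, the conditional law of $w_t$ given the past is $\mathcal N(w_{t-1}+a_{i,t},\sigma^2I)$. Since $\norm{x_t-x_{t-1}}=s$, the bounds \eqref{eq:hv} give, on every path,
\[ \frac1n\sum_{i=1}^n\norm{a_{i,t}-a_{0,t}}^2\le\delta^2s^2,\qquad\norm{a_{i,t}-a_{j,t}}^2\le2n\delta^2s^2. \]
By the chain rule for relative entropy,
\[ \frac1n\sum_{i=1}^n\KL(p_0\|p_i)=\mathrm{E}_{p_0}\left[\sum_{t=1}^k\frac1n\sum_{i=1}^n\frac{\norm{a_{i,t}-a_{0,t}}^2}{2\sigma^2}\right]\le\frac{k\delta^2s^2}{2\sigma^2}=\frac1{128}. \]
Next, the density $\varphi$ of $\mathcal N(0,\sigma^2I)$ satisfies
\[ \int\frac{\varphi(y-a)^2}{\varphi(y-a')}\,dy=\exp\big(\norm{a-a'}^2/\sigma^2\big). \]
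Integrate $p_i^2/p_j$ over $w_k,w_{k-1},\dots,w_1$, in this order. Each integration contributes a factor of at most $\exp(2n\delta^2s^2/\sigma^2)=e^{n/(32k)}$, which proves the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:vote}}

We first recall the facts about Poisson sampling that we need. They are known \citep{LiElGamal,AngelSpinka}, and we include the short proof.

\begin{lemma}\label{lem:poisson}
For a positive probability density $p$ on $\Omega$, let $T_p$ be the least score $\beta/p(\omega)$ among the Poisson points, and let $\omega_p$ be the point attaining it. Then $\omega_p$ has density $p$, and $T_p$ is an independent exponential variable with mean one. The expected number of points with score at most $S$ is $S$. For two such densities, $\Prob(\omega_p\ne\omega_{p'})\le\sqrt{2\KL(p\|p')}$.
\end{lemma}

\begin{proof}
By the mapping theorem, the pairs $(\omega,\beta/p(\omega))$ form a Poisson process with intensity $p(\omega)\,d\omega\,dT$. So the scores form a unit-rate Poisson process on $(0,\infty)$, and the paths are independent marks with density $p$. This proves all claims but the last.

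Let $\theta$ be the total variation distance between $p$ and $p'$. Then $\int\max\{p,p'\}=1+\theta$ and $\int\min\{p,p'\}=1-\theta$. A point $(\omega,\beta)$ has the least score under both densities when the region
\[ \left\{(\tilde\omega,\tilde\beta):\ \tilde\beta<\beta\max\Big\{\frac{p(\tilde\omega)}{p(\omega)},\frac{p'(\tilde\omega)}{p'(\omega)}\Big\}\right\} \]
contains no point. This region has measure at most $\beta(1+\theta)/\min\{p(\omega),p'(\omega)\}$. By the Mecke formula,
\[ \Prob(\omega_p=\omega_{p'})\ge\int_\Omega\int_0^\infty\exp\Big(-\frac{\beta(1+\theta)}{\min\{p(\omega),p'(\omega)\}}\Big)\,d\beta\,d\omega=\frac{1-\theta}{1+\theta}\ge1-2\theta. \]
Pinsker's inequality gives $2\theta\le\sqrt{2\KL(p\|p')}$.
\end{proof}

\textbf{Part (i).} Let $\omega_0:=\omega_{p_0}$. By Lemmas~\ref{lem:div} and \ref{lem:poisson} and Jensen's inequality,
\[ \frac1n\sum_{i=1}^n\Prob(\omega_i\ne\omega_0)\le\sqrt{\frac2{128}}=\frac18. \]
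By Markov's inequality, with probability at least $1/2$ no more than $n/4$ workers have $\omega_i\ne\omega_0$. In that case $\omega_0$ has at least $3n/4$ proposers. It therefore passes and is the outcome.

\textbf{Part (ii).} We exclude two bad events.

The first is that $\omega_i\notin\mathcal L_j$ for some $i,j\in[n]$. The $j$-score of $\omega_i$ is $T_{p_i}\,p_i(\omega_i)/p_j(\omega_i)$. By Lemmas~\ref{lem:div} and \ref{lem:poisson}, its expectation is $\int p_i^2/p_j\le e^{n/32}$. Markov's inequality and a union bound show that this event has probability at most $n^2e^{n/32}/S=\alpha/2$.

The second is that some point of $\bigcup_j\mathcal L_j$ with at most $n/2$ proposers passes. Condition on the Poisson points without their labels. This fixes all proposals and lists. Let $\omega$ have at most $n/2$ proposers. For each $i$ with $\omega_i\ne\omega$, the $i$-th labels of $\omega$ and $\omega_i$ agree with probability $2^{-b}$. These events are independent, because they involve labels with different indices. For $\omega$ to pass, at least $n/4$ of them must occur, which has probability at most $2^n2^{-bn/4}$. The lists contain at most $nS$ points in expectation, and $2^{-bn/4}\le2^{-4n}\alpha^2$. Hence the second event has probability at most
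\[ nS\,2^{-3n}\alpha^2=2n^3e^{n/32}\,8^{-n}\alpha\le\frac\alpha2, \]
where we used $4n^3e^{n/32}\le8^n$ for all $n\ge1$.

Suppose that neither event occurs. Then a passing point in any list has more than $n/2$ proposers, so it is the outcome. Conversely, if $\omega^\star\ne\perp$, then $\omega^\star$ is a proposal, so it lies in every list. Thus every worker returns $\omega^\star$, whether or not it equals $\perp$.

\textbf{Part (iii).} Put $\eta_t^i(\omega):=w_t-w_0-\nabla f_i(x_t)+\nabla f_i(x_0)$. Since $\omega_i$ has density $p_i$, summing \eqref{eq:path} shows that $\eta_t^i(\omega_i)\sim\mathcal N(0,t\sigma^2I)$. Every path satisfies $\norm{x_t-x_0}\le\ell$, so \eqref{eq:hv} gives
\[ \frac1n\sum_{i=1}^n\norm{\eta_t(\omega)-\eta_t^i(\omega)}^2\le\delta^2\ell^2\qquad\text{for all }\omega\in\Omega. \]
Suppose that $\omega^\star\ne\perp$, and let $V$ be its set of proposers. Then $|V|>n/2$, and
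\begin{align*}
\inp u{\eta_t(\omega^\star)}^2&\le\frac2{|V|}\sum_{i\in V}\Big(\inp u{\eta_t^i(\omega_i)}^2+\norm{\eta_t(\omega^\star)-\eta_t^i(\omega^\star)}^2\Big)\\
&\le\frac4n\sum_{i=1}^n\inp u{\eta_t^i(\omega_i)}^2+4\delta^2\ell^2.
\end{align*}
The resulting inequality also holds when $\omega^\star=\perp$, since its left side is then zero. Taking unconditional expectations, we obtain the bound $4k\sigma^2+4\delta^2\ell^2=260\,\delta^2\ell^2\le(17\delta\ell)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:syn}}

Given $o_l=i$, the variable $[Q]_l$ has mean $[a_i]_l$ and takes at most two values, at distance $h$. Its conditional variance is therefore at most $h^2/4$. Since $o_l$ is uniform, the claims about the mean and the variance follow from the law of total variance, summed over $l$.

Fix $i,j\in[n]$. Define $v\in\mathbb Z^d$ by $[v]_l=y_{i,l}-y_{j,l}$ if $o_l=i$, and $[v]_l=0$ otherwise. The events $\{[v]_l\ne0\}$ are independent, and the $l$-th has probability at most $|[a_i-a_j]_l|/(nh)$. So the number $X$ of nonzero entries of $v$ has mean at most $\sqrt dD/(nh)$, and
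\[ \Exp{e^X}\le\exp\big((e-1)\Exp X\big)\le\exp\Big(\frac{2\sqrt dD}{nh}\Big). \]
Markov's inequality gives $\Prob(X>\tau)\le\alpha/n^2$. Hence, with probability at least $1-\alpha$, we have $X\le\tau$ for all pairs $(i,j)$.

Worker $j$ subtracts $\sum_{l:\,o_l=i}y_{j,l}\,l^e$ from the $e$-th symbol sent by worker $i$. This yields $\sum_l[v]_l\,l^e\bmod m$ for $e=0,\dots,2\tau-1$. The nodes $1,\dots,d$ are distinct and nonzero modulo $m$. Any set of at most $2\tau$ columns of the corresponding Vandermonde matrix is linearly independent, so these sums determine a vector over $\mathbb F_m$ with at most $\tau$ nonzero entries. Finding this vector is Reed--Solomon syndrome decoding, which takes polynomial time \citep{Massey}. If no such vector exists, the decoder uses the zero vector.

Finally, $|[v]_l|\le D/h+1<m/2$, so $v$ is determined by its residues. On the above event, worker $j$ thus learns $y_{i,l}$ for every $l$ owned by $i$. Doing this for all $i$ gives $Q$. \qed

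\subsection{Proof of Lemma~\ref{lem:descent}}

We work in the reference run. Let $\zeta^r:=g^r-\nabla f(z^r)$. If $P$ divides $r$, then $\zeta^r=0$. Otherwise, put $a_i=\nabla f_i(z^r)-\nabla f_i(z^{r-1})$, so that $\zeta^r=\zeta^{r-1}+c^r-\bar a$. Given the past, each coordinate of $c^r$ comes from a uniformly random worker. Thus $c^r-\bar a$ has conditional mean zero, and its conditional second moment is $\Var(a_1,\dots,a_n)$. This is at most $\delta^2K^2s^2$, because $\norm{z^r-z^{r-1}}\le Ks$. By induction and \eqref{eq:cond},
\[ \mathrm{E}\norm{\zeta^r}^2\le(P-1)\delta^2K^2s^2\le\frac{\varepsilon}{32^2}. \]

Consider an active slot of epoch $r$ that starts from $(x,w)$. We have $w-\nabla f(x)=\rho+\zeta^r$, and
\[ \inp{\nabla f(x)}{\dir(w)}\ge\norm w-\norm{w-\nabla f(x)}\ge\norm{\nabla f(x)}-2\norm{w-\nabla f(x)}. \]
By smoothness of $f$,
\[ f(x-s\dir(w))\le f(x)-s\norm{\nabla f(x)}+2s\big(\norm\rho+\norm{\zeta^r}\big)+\frac{L_-s^2}2. \]
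Sum this inequality over the active slots. The function values telescope, since idle slots do not move $x$. Now divide by $RKs$ and take expectations. If $\mathcal A$ is the event that the slot picked by worker 1 is active, we get
\[ \Exp{\mathbf 1_{\mathcal A}\norm{\nabla f(\hat x)}}\le\frac{\Delta^0}{RKs}+2\Big(\frac{\sqrt\varepsilon}{32}+\frac{\sqrt\varepsilon}{32}\Big)+\frac{L_-s}2\le\frac{\sqrt\varepsilon}4. \]
By Markov's inequality, $\Prob(\mathcal A\text{ and }\norm{\nabla f(\hat x)}>\sqrt\varepsilon)\le1/4$. Since $\Prob(\mathcal A)\ge1/2$, the test is passed with probability at least $1/4$.

It remains to count the floats. The full gradients cost $\lceil R/P\rceil d\le d+RJ$, since $d/P\le J$. The permutation rounds cost at most $RJ$, and the final test costs $2d$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We check the hypotheses of Lemma~\ref{lem:descent}. In the reference run, Lemma~\ref{lem:vote} applies to each call of \alg{Vote} conditionally on the past. By part (i), every slot is active with probability at least $1/2$.

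\textbf{Drift.} Fix an epoch, and consider slot $t+1$ of its $j$-th call, where $0\le t<k$ and $1\le j\le J$. For $j'<j$, let $Y_{j'}$ be the value of $\eta_k$ at the outcome of call $j'$. Let $Y_j$ be the value of $\eta_t$ at the outcome of call $j$. If the slot is active, its drift is $\rho=Y_1+\dots+Y_j$.

Put $v:=17\delta\ell$, and let $M_{j'}$ be the conditional mean of $Y_{j'}$ given everything before call $j'$. This mean need not vanish, because the vote selects among paths. However, Lemma~\ref{lem:vote}(iii) applied in the direction of $M_{j'}$ gives $\norm{M_{j'}}\le v$. Summed over an orthonormal basis, the same bound gives $\mathrm{E}\norm{Y_{j'}}^2\le dv^2$. The vectors $Y_{j'}-M_{j'}$ are martingale differences, and $J\le d$. Therefore
\[ \Exp{\mathbf 1_{\rm active}\norm\rho}\le\mathrm{E}\Big\|\sum_{j'\le j}(Y_{j'}-M_{j'})\Big\|+Jv\le v\sqrt{Jd}+Jv\le34\,\delta\ell\sqrt{Jd}=\frac{34\sqrt\varepsilon}{1100}\le\frac{\sqrt\varepsilon}{32}. \]

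\textbf{Parameters.} We have $Ks=J\ell$ and $P-1\le d/J$, so
\[ \sqrt{P-1}\,\delta Ks\le\delta\ell\sqrt{Jd}\le\frac{\sqrt\varepsilon}{32}. \]
The other two conditions in \eqref{eq:cond} hold by the choice of $k$ and $R$.

\textbf{Number of runs.} A run makes $RJ$ calls to \alg{Vote}. By Lemma~\ref{lem:vote}(ii), it differs from the reference run with probability at most $RJ\alpha=1/8$. By Lemma~\ref{lem:descent}, it passes the test with probability at least $1/4-1/8=1/8$. The runs are independent, so their expected number is at most $8$. The guarantee on the output is the stopping condition.

\textbf{Cost.} A run costs at most $3d+2RJ$ floats and $RJb$ bits. We have $\delta\le L_\pm+\varepsilon/\Delta^0$, $J\le d$ and $J\le2d/\min\{n,d\}$. Hence
\[ RJ\le J+17600\sqrt{Jd}\,\frac{\delta\Delta^0}\varepsilon=\cO\Big(d+\frac{\Delta^0}\varepsilon\cdot\frac{dL_\pm}{\sqrt{\min\{n,d\}}}\Big)=\cO(C). \]
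Finally, $b=16+\lceil\frac8n\log_2(8RJ)\rceil=\cO(1+\frac{\log C}n)$. Since $\log C=\cO(\log N)$, a label fits in $\cO(1)$ words. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

All slots are active. Since $Ks=\lambda$ and $P\le n$, the conditions \eqref{eq:cond} hold by the choice of $\lambda$, $K$ and $R$.

\textbf{Drift.} Fix an epoch of the reference run, and let $\rho_t$ be the drift at the state $(x_t,w_t)$, where $0\le t<K$. Then $\rho_0=0$, and for $t\ge1$,
\[ \rho_t=\rho_{t'}+\big(Q_t-\nabla f(x_t)+\nabla f(x_{t'})\big). \]
The quantities $\rho_{t'}$, $x_t$ and $x_{t'}$ are fixed before the $t$-th call to \alg{Syndrome}. By Lemma~\ref{lem:syn} and \eqref{eq:hv},
\[ \mathrm{E}\norm{\rho_t}^2\le\mathrm{E}\norm{\rho_{t'}}^2+\delta^2s^2\nu(t)^2+\frac{dh^2}4. \]
The map $t\mapsto t'$ deletes the lowest nonzero binary digit of $t$. It reaches $0$ in at most $q$ steps, and the values of $\nu$ along the way add up to $t<K$. Thus
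\[ \mathrm{E}\norm{\rho_t}^2\le\delta^2\lambda^2+\frac{qdh^2}4\le\frac{2\varepsilon}{64^2}\le\frac\varepsilon{32^2}, \]
and Lemma~\ref{lem:descent} applies. A run makes fewer than $RK$ calls to \alg{Syndrome}, so it differs from the reference run with probability at most $1/8$. As before, the expected number of runs is at most $8$.

\textbf{Rounds and computation.} Since $\sqrt n\,\delta\Delta^0/\varepsilon=\max\{1,\sqrt nL_\pm\Delta^0/\varepsilon\}$, we have
\[ R\le1025\,\frac{\sqrt n\,\delta\Delta^0}\varepsilon,\qquad K\le2+\frac{L_-}{4\sqrt n\,\delta},\qquad RK=\cO\Big(1+\frac{\Delta^0}\varepsilon\big(L_-+\sqrt nL_\pm\big)\Big). \]
A run has $\cO(RK)$ rounds, and each worker evaluates $\cO(1)$ gradients per round. The $t$-th call of an epoch has $D/h=\sqrt{dq/2}\;\nu(t)/K$. Its modulus is therefore $m=\cO(d+q)$ by Bertrand's postulate, and its parameter $\tau$ satisfies
\[ \tau_t\le\frac{2d\sqrt q}n\cdot\frac{\nu(t)}K+\ln(8n^2RK)+1. \]
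Since $q\le\log_2(RK)$ and $n\le d$, the claim about arithmetic operations follows from Lemma~\ref{lem:syn}.

\textbf{Cost.} We have $\sum_{t=1}^{K-1}\nu(t)=qK/2$. So during the epochs of one run, a worker sends
\[ R\sum_{t=1}^{K-1}2\tau_t\le\frac{2Rd\,q^{3/2}}n+2RK\big(\ln(8n^2RK)+1\big) \]
symbols of $\cO(\log(d+q))$ bits each. The other rounds cost at most $3d+4Rd/n$ floats. The total is $\widetilde\cO(d+Rd/n+RK)$. It remains to insert the bounds on $R$ and $RK$, and to note that $\sqrt nL_\pm\le dL_\pm/\sqrt n$ when $d\ge n$. \qed

\section{Polyak-\L ojasiewicz Analysis}\label{app:pl}

The output of \alg{LOCKSTEP} always has a small gradient, so a linear rate follows by restarting.

\begin{corollary}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let $\varepsilon\le\Delta^0/2$. Suppose that $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f^{\inf})$ for some $\mu>0$ and all $x$. Then a point with $f(\hat x)-f^{\inf}\le\varepsilon$ can be found with communication complexity
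\[ \cO\left(\Big(d+\frac{dL_\pm}{\mu\sqrt{\min\{n,d\}}}\Big)\log\frac{\Delta^0}\varepsilon\right), \]
where the word size is defined with $N=2+d+n+L_\pm/\mu$.
\end{corollary}

\begin{proof}
Put $\Delta_j:=2^{-j}\Delta^0$. In stage $j=0,1,\dots$, apply Theorem~\ref{thm:main} from the previous output (from $x^0$ if $j=0$), with gap bound $\Delta_j$ and accuracy $\mu\Delta_j$. The new output has gap at most $\mu\Delta_j/(2\mu)=\Delta_{j+1}$, so the gap bounds are valid by induction. In every stage, the ratio of the gap bound to the accuracy is $1/\mu$. After $\lceil\log_2(\Delta^0/\varepsilon)\rceil$ stages the gap is at most $\varepsilon$.
\end{proof}

For $d\ge n$, this removes the term $dL_-/(n\mu)$ from the corresponding bound of \citet{PermK}.

\section{Implementation Details of \alg{Vote}}\label{app:impl}

Although the Poisson process is infinite, a worker inspects only finitely many of its points. Let $\bar p$ be the density of a random walk started at $w_0$ with $\mathcal N(0,2\sigma^2I)$ increments. By Assumption~\ref{as:2}, the gradient differences in \eqref{eq:path} have norm at most $\sqrt nL_+s$. The inequality $\norm{y-a}^2\ge\frac12\norm y^2-\norm a^2$ then gives
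\[ p_i\le M\bar p,\qquad M:=2^{kd/2}\exp\Big(\frac{knL_+^2s^2}{2\sigma^2}\Big). \]
The workers generate the points in increasing order of $\beta/\bar p(\omega)$. These values are the arrival times of a unit-rate Poisson process, and the paths are independent samples from $\bar p$. A point that arrives after time $T$ has $i$-score greater than $T/M$. Worker $i$ can therefore stop once $T/M$ exceeds both $S$ and the least $i$-score it has seen. This happens after finitely many points almost surely, and scoring a point takes $\cO(k)$ evaluations of $\nabla f_i$.

\end{document}
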